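\documentclass[12pt]{amsart}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\w}{\mathsf{w}}
\newcommand{\RM}{\mathbf{RM}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}

\title[Obstructions to locking free discretizations]{Obstructions to locking
free discretizations of anisotropic linear elasticity equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a discretization of linear elasticity can be accurate uniformly
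over all elasticity tensors with eigenvalues in $[1,\kappa]$, independently of
$\kappa$. If the stiff strain directions are fixed, the lowest order interior
penalty method converges uniformly. If they vary, we prove three lower bounds
for computing the work of a fixed load to a fixed accuracy. For a partly
clamped homogeneous body that is not contained in the convex hull of its
clamped boundary, no method that depends semialgebraically on the tensor is
uniformly accurate. For a certain fixed planar composite, a scheme whose
matrices are polynomials of bounded degree in the tensor needs at least
$c\kappa^{1/6}$ unknowns. For a certain fixed three-dimensional composite, the
problem is PSPACE-hard, with the elastic constants as the only input. The last
two results hold for the pure displacement, mixed and traction free problems.
\end{abstract}

\maketitle

\section{Introduction}

A discretization of linear elasticity is locking free if the effort needed to
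reach a given accuracy stays bounded when some of the elastic moduli tend to
infinity \cite{BS}. For isotropic materials many such methods are known. They
include high order elements \cite{Vog}, nonconforming elements \cite{Falk}, and
the interior penalty (IP) method of Hansbo and Larson \cite{HL}. Ayuso de Dios,
Georgiev, Kraus and Zikatanov \cite{AGKZ} studied the latter for the pure
displacement, mixed and traction free problems, and gave a block preconditioner
that is uniform in the Lam\'e parameters in all three cases. In their
formulation, the two penalty terms are weighted by the two eigenvalues of the
elasticity tensor. The method therefore makes sense for any tensor. This
suggests the question whether it, or any other method, is locking free for all
materials and all three types of boundary conditions.

Much less is known in the anisotropic case. Arnold and Falk \cite{AF} showed
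that the well-posedness of the limit problem depends on the nature of the
constraint. For nearly inextensible materials, under-integrated conforming and
IP methods were proposed in \cite{RGR,GRR}. They perform uniformly well in
experiments, but the uniform regularity estimate that would complete the
analysis is not available \cite{GRR}. The negative results that we know of,
such as those in \cite{BS}, concern particular finite element spaces and leave
open the possibility of a better method.

We first show that the IP method does converge uniformly, for all three types
of boundary conditions, when the stiff directions in strain space are fixed and
only the moduli vary (Theorem~\ref{thm:ip}). No regularity is assumed and no
rate is obtained. Our main results show that the answer is negative once the
stiff directions vary as well. All our examples use tensors with only two
eigenvalues, $1$ and $\kappa$, as in the isotropic case. We ask only for one
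number, the work of a fixed load, to a fixed absolute accuracy.

The first result concerns a homogeneous body that is clamped on a part of its
boundary and is not contained in the convex hull of that part. No method that
depends semialgebraically on the tensor is uniformly accurate for such a body
(Theorem~\ref{thm:hom}). This covers every computation with a bounded number of
arithmetic operations, comparisons and root extractions, including
computations that adapt the mesh to the material. For the unit square clamped
on one side and pulled by a unit body force, the worst case error in the mean
displacement is at least $1/6$. Two nonconvex polyhedra give examples for the
traction free and the pure displacement problems.

For composites we obtain quantitative statements, valid for all three types of
boundary conditions. We exhibit a fixed partition of a square on which a scheme
needs at least $c\kappa^{1/6}$ unknowns if, for each $\kappa$, its matrices are
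polynomials of bounded degree in the tensor (Theorem~\ref{thm:plane}). Finally,
we drop all assumptions on the method. There is a fixed polyhedral partition of
a cube for which approximating the work, given the elastic constants in binary,
is PSPACE-hard (Theorem~\ref{thm:hard}). Unless $\mathrm{P}=\mathrm{PSPACE}$,
no algorithm solves this one boundary value problem in time polynomial in
$\log\kappa$ and the number of digits of the data.

The proofs use several earlier ideas. Tensors with only very stiff and very
soft directions are the extremal materials of Milton and Cherkaev \cite{MC}.
The first lower bound comes from the instability of the elliptic Cauchy
problem, which also underlies the sensitive problems of Lions and
Sanchez-Palencia \cite{LSP}. The second uses resonances like those of the
Dirichlet problem for the string equation \cite{BD}. The third uses Moore's
encoding of machines by piecewise affine maps \cite{Moore} and the reversible
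simulation of Lange, McKenzie and Tapp \cite{LMT}. Computations have been
embedded before in light rays \cite{RTY} and in fluid trajectories \cite{CMPP}.
Here the outcome has to change the energy of a linear coercive problem by a
fixed amount. Kyng and Zhang \cite{KZ} proved hardness of linear systems for
trusses, but there the truss is the input and grows with it.

In \S\ref{sec:form} we introduce the problem and the classes of
discretizations, and we analyze the IP method. Homogeneous bodies are treated
in \S\ref{sec:hom}, the planar composite in \S\ref{sec:plane}, and arbitrary
algorithms in \S\ref{sec:hard}. The appendix contains the encoding of machines.

\section{Linear elasticity equations and their discretizations}\label{sec:form}

This section fixes the notation, describes the methods to which the lower
bounds apply, and settles the case of fixed stiff directions.

\subsection{Problem formulation and notation}
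Let $\Omega\subset\R^d$, $d=2,3$, be a connected Lipschitz polygon or
polyhedron, divided into finitely many polyhedral \emph{cells}. The body is
clamped on a relatively open, possibly empty, polyhedral set
$\Gamma_D\subset\p\Omega$ and is traction free on the rest of the boundary. Let
$V$ be the space of fields in $[H^1(\Omega)]^d$ that vanish on $\Gamma_D$, and
let $\RM$ be the space of rigid motions. When $\Gamma_D=\emptyset$, loads and
solutions are taken $L^2$-orthogonal to $\RM$. We write $(\cdot,\cdot)$ and
$\|\cdot\|$ for the $L^2(\Omega)$ product and norm, $\|\cdot\|_{k,K}$ for the
$H^k(K)$ norm, $\e(v)$ for the symmetric gradient, and $e_i$ for the coordinate
vectors.

The elasticity tensor $\C$ is constant on each cell. It is a selfadjoint
operator on symmetric matrices, normalized so that $\C\ge I$, and $\kappa$
denotes its largest eigenvalue over $\Omega$. Given $f\in[L^2(\Omega)]^d$, the
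displacement $u\in V$ satisfies $(\C\e(u),\e(v))=(f,v)$ for all $v\in V$. With
$\|v\|_\C^2=(\C\e(v),\e(v))$, the \emph{work} of the load is
\begin{equation}\label{eq:J}
J(\C):=(f,u)=\max_{v\in V}\bigl\{2(f,v)-\|v\|_\C^2\bigr\}
=\max_{v\in V,\ \|v\|_\C\le1}(f,v)^2 .
\end{equation}
Thus $0\le J(\C)\le J(I)$. For any approximation $u_h$ we have
$|J(\C)-(f,u_h)|\le\|f\|\,\|u-u_h\|$. Lower bounds for the error in $J$ are
therefore lower bounds for the $L^2$ error.

\medskip\noindent{\bf Two-level tensors.}
All our examples have the form
\begin{equation}\label{eq:two}
\C=I+\lambda P,\qquad \kappa=1+\lambda,\qquad \lambda\ge1,
\end{equation}
where $P$ is an orthogonal projection on each cell. The isotropic tensor is the
case where $P$ projects onto the multiples of the identity matrix. We say that
a cell \emph{carries the constraints} $M_i:\e=0$ if $P$ projects onto the span
of the symmetric matrices $M_i$. A cell is \emph{rigid} if $P=I$ and
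\emph{soft} if $P=0$. It has \emph{fibers in the direction $b$} if it carries
the single constraint $b\cdot\e b=0$. Note that
\begin{equation}\label{eq:fiber}
b\cdot\e(v)b=b\cdot\nabla(b\cdot v).
\end{equation}
A \emph{mechanism} is an $H^1$ field with $P\e(v)=0$. The modulus $\lambda$ is
always finite, so the constraints are only penalized: on a cell $K$,
\begin{equation}\label{eq:delta}
\|v\|_\C\le1\quad\Longrightarrow\quad
\|M_i:\e(v)\|_{0,K}\le|M_i|\,\delta,\qquad\delta:=\lambda^{-1/2}.
\end{equation}

\subsection{Classes of discretizations}\label{sec:classes}
Fix the body and the load. A discretization produces an approximation $J_h(\C)$
of $J(\C)$.

\medskip\noindent{\bf Semialgebraic methods.}
A method is \emph{semialgebraic} if the graph of $J_h$ is defined by finitely
many polynomial equations and inequalities with real coefficients. By the
Tarski--Seidenberg theorem \cite{BCR}, this holds whenever $J_h$ is computed
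from the entries of $\C$ and fixed real constants by a bounded number of
arithmetic operations, comparisons and extractions of roots of polynomials. The
mesh, the basis and the stabilization parameters may all be computed from $\C$
in this way.

\medskip\noindent{\bf Schemes with $N$ unknowns.}
Fix $\kappa$ and consider the tensors \eqref{eq:two}. A \emph{scheme of degree
$r\ge1$ with $N\ge1$ unknowns} is a formula
\begin{equation}\label{eq:scheme}
J_h=\mathbf{x}^T\mathbb{A}^{-1}\mathbf{y},\qquad
\mathbb{A}\in\R^{N\times N},\quad \mathbf{x},\mathbf{y}\in\R^N,
\end{equation}
in which the entries of $\mathbb{A},\mathbf{x},\mathbf{y}$ are polynomials of
degree at most $r$ in the entries of $P$. The coefficients of these polynomials
may depend on $\kappa$ in any way. Since $\C$, $\C^{-1}$ and all other
functions of $\C$ are affine in $P$, the usual conforming, nonconforming, mixed
and discontinuous Galerkin methods have $r=1$, with or without reduced
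integration. Their meshes and polynomial orders are arbitrary, provided that
they do not depend on $P$.

\subsection{The interior penalty method with fixed stiff directions}
Let $\mathcal{T}_h$ be shape regular simplicial meshes that resolve the cells
and $\Gamma_D$. Let $\mathcal{E}$ be the set of interior and Dirichlet faces,
with the usual jumps $\jump{\cdot}$ and averages $\avg{\cdot}$. Let
$\mathcal{P}^0$ be the mean value on each face, let $\e_h$ be the elementwise
strain, and put $|q|_*^2=\sum_{E\in\mathcal{E}}h_E^{-1}\|q\|_{0,E}^2$. The IP
method of \cite{HL,AGKZ} uses discontinuous piecewise linear fields and the
symmetric bilinear form defined by
\[
\A(v,v)=(\C\e_h(v),\e_h(v))-2(\avg{(\C\e_h(v))n},\jump v)_{\mathcal{E}}
+\alpha_0\kappa|\mathcal{P}^0\jump v|_*^2+\alpha_1|\jump v|_*^2 .
\]
Its solution $u_h$ satisfies $\A(u_h,v)=(f,v)$ for all such $v$. We set
\[
\|v\|_{DG}^2=\|\C^{1/2}\e_h(v)\|^2+\kappa|\mathcal{P}^0\jump v|_*^2+|\jump v|_*^2 .
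\]
Define the piecewise constant symmetric field $\mathcal{R}v$ by
$(\mathcal{R}v,\sigma)=(\avg{\sigma n},\jump v)_{\mathcal{E}}$ for all
piecewise constant symmetric $\sigma$, and put $E_hv=\e_h(v)-\mathcal{R}v$.
Then $\|\mathcal{R}v\|\le c_*|\mathcal{P}^0\jump v|_*$, where $c_*$ depends
only on the shape regularity. We fix $\alpha_0\ge2c_*^2$ and $\alpha_1>0$.
Completing the square gives
\begin{equation}\label{eq:coer}
\A(v,v)\ge\|\C^{1/2}E_hv\|^2+\tfrac12\alpha_0\kappa|\mathcal{P}^0\jump v|_*^2
+\alpha_1|\jump v|_*^2\ge c\|v\|_{DG}^2,
\end{equation}
with $c$ independent of $\C$ and $h$. The next proof is a compactness argument
of the kind used in \cite{DE}.

\begin{theorem}\label{thm:ip}
Fix $\kappa_0\ge1$ and positive semidefinite tensors $D_1,\dots,D_m$ that are
constant on each cell. Then $\|u-u_h\|_{DG}\to0$ as $h\to0$, uniformly over
$\|f\|\le1$ and over all tensors $\C=\C_0+\sum_i\lambda_iD_i$ with
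$I\le\C_0\le\kappa_0I$ and $\lambda_i\ge0$.
\end{theorem}

\begin{proof}
Take any sequence of meshes with $h\to0$, together with tensors and loads
$f_h$. It suffices to prove convergence along a subsequence. We may assume that
$f_h\rightharpoonup f$, that $\C_0$ converges, and that each $\lambda_i$ has a
limit in $[0,\infty]$. Let $\mathcal{I}$ be the set of indices with infinite
limit, let $\C_*$ be the limit of $\C_0+\sum_{i\notin\mathcal{I}}\lambda_iD_i$,
and put
\[
V_*=\{v\in V:\ D_i\e(v)=0\text{ for all }i\in\mathcal{I}\}.
\]
Let $u_*$ maximize $2(f,v)-\|v\|_{\C_*}^2$ over $V_*$. The maximum is
$J_*=(f,u_*)=\|u_*\|_{\C_*}^2$.

Let $w_h$ be the Crouzeix--Raviart interpolant of $u_*$. Then
$\mathcal{P}^0\jump{w_h}=0$, and $\e_h(w_h)$ is the elementwise mean of
$\e(u_*)$. In particular $D_i\e_h(w_h)=0$ for $i\in\mathcal{I}$. Also
$w_h\to u_*$ in the broken $H^1$ norm and $|\jump{w_h}|_*\to0$. Hence
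$\|u_*-w_h\|_{DG}\to0$ and $\A(w_h,w_h)\to J_*$.

By \eqref{eq:coer} and the discrete Korn inequality \cite{Br}, both
$\A(u_h,u_h)$ and the broken $H^1$ norm of $u_h$ are bounded. Nodal averaging
gives a bounded sequence in $V$ at $L^2$ distance $O(h)$ from $u_h$. Along a
subsequence, therefore, $u_h\to\bar u\in V$ in $L^2$. For smooth, symmetric,
compactly supported $\sigma$, integration by parts gives
$(E_hu_h,\sigma)+(u_h,\operatorname{div}\sigma)=O(h)$. Thus
$E_hu_h\rightharpoonup\e(\bar u)$. Now \eqref{eq:coer} shows that
$\bar u\in V_*$ and $\|\bar u\|_{\C_*}^2\le\lim\A(u_h,u_h)=(f,\bar u)$. It
follows that $(f,\bar u)\le2(f,\bar u)-\|\bar u\|_{\C_*}^2\le J_*$, and
\[
\A(u_h-w_h,u_h-w_h)=(f_h,u_h)-2(f_h,w_h)+\A(w_h,w_h)
\longrightarrow(f,\bar u)-J_*\le0 .
\]
So $\|u_h-w_h\|_{DG}\to0$. The same argument, with $u$ and $u_*$ in place of
$u_h$ and $w_h$, gives $\|u-u_*\|_\C\to0$. The triangle inequality concludes
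the proof.
\end{proof}

\section{Homogeneous bodies}\label{sec:hom}

We now let the stiff directions depend on a parameter $t\in(0,1]$. Our bodies
become rigid as $\lambda\to\infty$, but only after $\lambda$ has exceeded every
power of $1/t$. The first lemma shows that a semialgebraic method cannot
reproduce this behavior.

\begin{lemma}\label{lem:sa}
Let $J(t,\lambda)$ be nonincreasing in $\lambda$, and let $\gamma>0$. Assume
that
\begin{equation}\label{eq:ab}
\lim_{\lambda\to\infty}J(t,\lambda)=0\ \text{ for every }t,\qquad
\liminf_{t\to0}J(t,t^{-k})\ge2\gamma\ \text{ for every }k\in\mathbb{N}.
\end{equation}
Then $\sup|J-J_h|\ge\gamma$ for every semialgebraic function $J_h$ on
$(0,1]\times[1,\infty)$.
\end{lemma}

\begin{proof}
Suppose that the supremum is $\gamma'<\gamma$. By the first condition, the
function $\Lambda(t)=\inf\{\lambda\ge1:J_h(t,\lambda)<\gamma\}$ is finite. It
is semialgebraic, and a semialgebraic function of one variable grows at most
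polynomially \cite[\S2.6]{BCR}. Hence $\Lambda(t)<t^{-k}$ for some $k$ and all
small $t$. For such $t$ there is $\lambda<t^{-k}$ with
$J(t,\lambda)<\gamma+\gamma'$. By monotonicity
$J(t,t^{-k})<\gamma+\gamma'$, which contradicts the second condition.
\end{proof}

Let $P_t$ be the projection given by the constraints
\begin{equation}\label{eq:Pt}
\e_{11}-t\e_{22}=0,\qquad\e_{12}=0,\qquad\text{and, if }d=3,\quad
\e_{13}=\e_{23}=\e_{33}=0 .
\end{equation}
The material $I+\lambda P_t$ is orthotropic. Its only soft strain is
$\operatorname{diag}(t,1)$ if $d=2$, and $\operatorname{diag}(t,1,0)$ if $d=3$.

\begin{lemma}\label{lem:an}
A mechanism for $P_t$ on a connected Lipschitz domain is real analytic. If it
vanishes on a nonempty open part of the boundary, then it is zero.
\end{lemma}

\begin{proof}
For nonzero $a,\xi\in\R^d$, the symmetric part of $a\otimes\xi$ is nonzero. Its
eigenvalues are $\frac12(a\cdot\xi\pm|a||\xi|)$ and, if $d=3$, zero. It never
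has two nonzero eigenvalues of the same sign, so it is not in the kernel of
$P_t$. Hence $\operatorname{div}P_t\e(v)=0$ is an elliptic system with constant
coefficients, and its solutions are analytic. If $v$ vanishes on an open part
of the boundary, extend it by zero across a small piece of that part. The
extension is a mechanism on a connected open set, and it vanishes on an open
subset.
\end{proof}

There are, however, many approximate mechanisms. Put $\Delta_t=\p_1^2+t\p_2^2$.
For $g\in C^\infty(\R)$ and $k\in\mathbb{N}$, let
\begin{equation}\label{eq:psi}
\psi=\sum_{j=0}^k\frac{(-t)^jx_1^{2j}}{(2j)!}\,g^{(2j)}(x_2),\qquad
v_t=-\p_1\psi\,e_1+\p_2\psi\,e_2 .
\end{equation}
The sum defining $\Delta_t\psi$ telescopes, so $\Delta_t\psi=O(t^{k+1})$ on
bounded sets. We have $\e_{11}(v_t)-t\e_{22}(v_t)=-\Delta_t\psi$, and $v_t$
satisfies the other constraints in \eqref{eq:Pt} exactly. Consequently, as
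$t\to0$,
\begin{equation}\label{eq:approx}
v_t\to g'(x_2)e_2\ \text{ in }C^1(\overline\Omega),\qquad
t^{-k}\|P_t\e(v_t)\|^2\to0 .
\end{equation}

\begin{theorem}\label{thm:hom}
In each of the following cases there are a piecewise polynomial load $f$ and a
number $\gamma>0$ such that every semialgebraic method satisfies
\[
\sup_\C|J(\C)-J_h(\C)|\ge\gamma,
\]
where the supremum is over orthotropic tensors \eqref{eq:two} that are constant
in $\Omega$.
\begin{enumerate}
\item Mixed problem: $d=2$ or $3$, $\Gamma_D\ne\emptyset$, and $\Omega$ is not
contained in the closed convex hull of $\Gamma_D$. Here $f$ is constant. For
$\Omega=(0,1)^d$ clamped on $x_2=0$, one can take $f=e_2$ and $\gamma=1/6$.
\item Traction free problem:
$\Omega=\bigl((0,1)\times(0,3)^2\bigr)\setminus
\bigl([0,1]\times[1,3]\times[1,2]\bigr)$.
\item Pure displacement problem:
$\Omega=\{x\in\R^3:\ 0<x_2<1,\ 1<\max(|x_1|,|x_3|)<2\}$.
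\end{enumerate}
\end{theorem}

\begin{proof}
We verify \eqref{eq:ab}. For fixed $t$, the solutions are bounded in $H^1$ as
$\lambda\to\infty$, and their weak limits are mechanisms in $V$. The first
condition therefore holds if $(f,v)=0$ for every mechanism $v\in V$. For the
second, we insert approximate mechanisms in \eqref{eq:J}.

(1) Choose coordinates such that the half space $\{x_2\le0\}$ contains
$\Gamma_D$ but not $\Omega$. Take $P=P_t$ and $f=e_2$. By Lemma~\ref{lem:an},
the only mechanism in $V$ is zero. If $g$ vanishes on $(-\infty,0]$, then
$v_t\in V$, and \eqref{eq:approx} gives
\[
\liminf_{t\to0}J(t,t^{-k})\ge\sup_g\int_\Omega\bigl(2g'(x_2)-g''(x_2)^2\bigr)\,dx
=:2\gamma>0 .
\]
On the unit square or cube, let $g'$ tend to $x_2-x_2^2/2$ in $H^1(0,1)$. This
gives $2\gamma=1/3$.

(2) The body is a fork with two prongs. Let $F$ be the quadratic Legendre
polynomial on $(2,3)$, extended by zero. Take $f=F(x_2)e_2$ on the upper prong
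and $f=-F(x_2)e_2$ on the lower one. This load is orthogonal to $\RM$. Again
take $P=P_t$.

Let $v$ be a mechanism, and put $w(x)=v(x+2e_3)-v(x)$ on
$(0,1)\times(0,3)\times(0,1)$. In the part $x_2<1$ of $\Omega$, the last three
constraints give $v_3=z(x_1,x_2)$ and $\p_3v_i=-\p_iz$ for $i=1,2$. Thus
$w_i=-2\p_iz$ on $(0,1)^3$. Since $w$ is a mechanism, $\p_1\p_2z=0$ and
$\p_1^2z=t\p_2^2z$. Differentiating these equations shows that all third
derivatives of $z$ vanish. Hence $w_2$ is affine on $(0,1)^3$, and by
analyticity on its whole domain. It follows that $(f,v)=\int Fw_2=0$.

Now choose $g\in C_c^\infty(2,3)$ with $\int Fg'\ne0$. Use $v_t$ on the upper
prong and zero elsewhere. By \eqref{eq:approx}, the work and the energy of this
field have nonzero limits that do not depend on $k$. This proves the second
condition.

(3) The body is a square tube. Take the two constraints
$\e_{11}-t\e_{22}+\e_{33}=0$ and $\e_{12}=0$. Let $f=e_2$ on
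$(-1,1)\times(0,\frac12)\times(-2,-1)$, and $f=0$ elsewhere. For a mechanism
$v\in V$, the planar field $\int_{-2}^{-1}(v_1,v_2)\,dx_3$ satisfies
\eqref{eq:Pt} on $(-1,1)\times(0,1)$, because $v_3$ vanishes at both ends of
the interval of integration. This field vanishes at $x_2=0$, so it is zero by
Lemma~\ref{lem:an}. Thus $(f,v)=0$.

Choose $g\in C_c^\infty(0,1)$ with $g(\frac12)=1$. Let
$\zeta(x_1,x_3)\in C_c^\infty((-2,2)^2)$ equal $1$ near $[-1,1]^2$, and set
\[
v=\bigl(-\p_1\p_3(\zeta\psi),\ \p_2\p_3(\zeta\psi),\
\Delta_t(\zeta\psi)-\zeta\Delta_t\psi\bigr).
\]
This field vanishes near $\p\Omega$. It satisfies $\e_{12}=0$ and
$\e_{11}-t\e_{22}+\e_{33}=-\p_3\zeta\,\Delta_t\psi=O(t^{k+1})$. As $t\to0$, it
converges in $C^1$ to a field that does not depend on $k$, and $(f,v)\to2$.
This proves the second condition.
\end{proof}

\begin{remark}
For each fixed $t$, Theorem~\ref{thm:ip} applies to the materials used above.
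What fails is uniformity in $t$ and $\lambda$ together. Theorem~\ref{thm:hom}
does not say how large $\kappa$ must be before a given method fails. The
examples in the next two sections are quantitative.
\end{remark}

\section{A lower bound for the number of unknowns}\label{sec:plane}

In this section we construct a planar composite whose work oscillates many
times as the stiff directions vary. Here and in \S\ref{sec:hard}, the constants
in $\lesssim$ and $O(\cdot)$ depend only on the fixed geometry, and
$\delta=\lambda^{-1/2}$.

\subsection{Bodies in a rigid frame}
The following arrangement handles all boundary conditions at once. Let
$G\subset\Omega$ be a connected Lipschitz rigid cell that contains a
neighborhood of $\p\Omega$ in $\Omega$. Let $S$ be another rigid cell, and let
$e$ be a coordinate vector. We take
\begin{equation}\label{eq:load}
f=e\,1_S-m_f1_G,
\end{equation}
where $m_f\in\RM$ is chosen so that $f$ is orthogonal to $\RM$.

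\begin{lemma}\label{lem:frame}
The following statements hold for every choice of $\Gamma_D$.
\begin{enumerate}
\item If a mechanism $v$ vanishes on $G$ and satisfies $e\cdot v=1$ on $S$,
then $J\ge|S|^2/\|\e(v)\|^2$.
\item We have $J^{1/2}\le\sup|\int_Se\cdot v|+O(\delta)$, where the supremum is
over the smooth fields with
\begin{equation}\label{eq:norm}
\|v\|_\C\le1,\qquad\|v\|_{1,\Omega}\lesssim1,\qquad\|v\|_{1,G}\lesssim\delta .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The field in (1) belongs to $V$, so \eqref{eq:J} applies. For (2), enlarge $V$
to $[H^1(\Omega)]^d$ in \eqref{eq:J} and use the density of smooth fields. If
$\|v\|_\C\le1$, then $\|\e(v)\|_{0,G}\le\delta$. By Korn's inequality on $G$,
we can subtract a rigid motion to obtain $\|v\|_{1,G}\lesssim\delta$. This does
not change $(f,v)$. Korn's inequality on $\Omega$ then gives
$\|v\|_{1,\Omega}\lesssim\|\e(v)\|+\|v\|_{0,G}\lesssim1$.
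\end{proof}

\subsection{A planar composite}\label{sec:comp}
Let $\Omega=(-2,5)\times(-3,4)$. The frame $G$ consists of the part of $\Omega$
outside $[-1,4]\times[-1,2]$, together with the two posts
$(0,\frac14)\times[-1,0)$ and $(0,\frac14)\times(1,2]$. For $\tau\in(0,1]$, we
place five cells inside the frame, from left to right:
\[
\begin{array}{ll}
F_1=(-1,0)\times(0,1), & \text{fibers in the direction }e_1,\\
B=(0,1)\times(0,1), & \text{constraints }\e_{11}+\tau^2\e_{22}=0,\ \e_{12}=0,\\
F_2=(1,2)\times(0,1), & \text{fibers in the direction }e_1,\\
S=(2,3)\times(0,1), & \text{rigid},\\
F_3=(3,4)\times(-1,2),\quad & \text{fibers in the direction }b=(1,-\tau^3).
\end{array}
\]
The rest is soft. The load is \eqref{eq:load} with $e=e_2$, and we write
$J(\tau,\lambda)$ for its work.

The fibers in $F_3$ let $S$ slide only along $(\tau^3,1)$. This motion pulls on
$B$, which transmits forces along zigzag lines of slope $\pm\tau$. Whether $S$
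can move depends on whether such a line joins the two posts.

\begin{lemma}\label{lem:odd}
There is $\gamma>0$ such that $J(1/n,\lambda)\ge3\gamma$ for all odd $n$ and
all $\lambda$.
\end{lemma}

\begin{proof}
Let $\tau=1/n$. Define a continuous function $q$ by $q=0$ on
$[-\frac14,\frac14]$, $q=(n-1)/2$ on $[\frac34,\frac54]$, the rule
$q(y+2)=q(y)-1$, and linear interpolation on the remaining intervals. Then
$|q'|\le n+1$. Since $n$ is odd, $q=0$ on $[n-\frac14,n+\frac14]$. Put
$q_\pm=q(nx_2\pm x_1)$, and define on $B$
\[
v_1=-\tau^3(q_+-q_-),\qquad v_2=\tau^2(q_++q_-).
\]
Differentiation shows that $v$ satisfies both constraints and that
$|\nabla v|\lesssim1$. The field vanishes where $B$ meets the posts. Moreover,
$v_1=0$ at $x_1=0$, and $v_1=\tau^3$ at $x_1=1$.

Set $v=0$ on $G$, $v_1=0$ on $F_1$, and $v_1=\tau^3$ on $F_2$. On $S\cup F_3$
set $v=\phi\,(\tau^3,1)$, where $\phi$ is a fixed Lipschitz function equal to
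$1$ on $S$ and to $0$ on $G$. Each component of $v$ is now prescribed
continuously on a fixed union of closed polygons, with a bounded Lipschitz
constant. Extend each component to $\Omega$ with the same constant. By
\eqref{eq:fiber}, the result is a mechanism, and Lemma~\ref{lem:frame}(1)
applies.
\end{proof}

\begin{lemma}\label{lem:even}
For all even $n\ge2$ we have $J(1/n,\lambda)\lesssim n^6/\lambda$.
\end{lemma}

\begin{proof}
Let $\tau=1/n$, and let $v$ satisfy \eqref{eq:norm}. There is $m\in\RM$ with
$\|v-m\|_{1,S}\lesssim\delta$. Integrate \eqref{eq:fiber} along the fibers of
$F_3$ from $S$ to $G$. By \eqref{eq:delta} and the trace theorem,
$\|b\cdot m(3,\cdot)\|_{0,(0,1)}\lesssim\delta$. This bounds both the rotation
of $m$ and its component along $b$. Hence $m=z(\tau^3,1)+O(\delta)$ on $S$ for
some $z\in\R$, and $\int_Sv_2=z+O(\delta)$. Integration along the fibers of
$F_1$ and $F_2$ gives
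\begin{equation}\label{eq:sides}
\|v_1(0,\cdot)\|_{0,(0,1)}+\|v_1(1,\cdot)-\tau^3z\|_{0,(0,1)}\lesssim\delta .
\end{equation}

For $0<s<\frac14$, follow the path in $B$ that starts at $(s,0)$ with velocity
$a=(1,\tau)$ and is reflected at the vertical sides. Its velocity is always
$a=(\pm1,\tau)$. Since $n$ is even, it arrives at $(s,1)$ at time $n$, after
$n/2$ reflections on each side. Both endpoints lie on the posts. The quantity
$a\cdot v$ jumps by $-2v_1$ at a reflection on the right, and by $2v_1$ at a
reflection on the left. Therefore
\[
2\sum_{\rm right}v_1=2\sum_{\rm left}v_1
+\int_0^n\bigl(\e_{11}+\tau^2\e_{22}\pm2\tau\e_{12}\bigr)\,d\ell
-(1,\tau)\cdot\bigl(v(s,1)-v(s,0)\bigr),
\]
where $\ell$ is the time along the path.

We integrate this identity over $s$. The paths cover each point of $B$ at most
twice, with $dx=\tau\,ds\,d\ell$. They cover each point of the vertical sides
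at most once, with $|dx_2|=\tau\,ds$. By \eqref{eq:delta}, \eqref{eq:norm} and
\eqref{eq:sides}, we obtain $\frac14n\tau^3|z|\lesssim\delta/\tau$. Thus
$|z|\lesssim n^3\delta$, and Lemma~\ref{lem:frame}(2) concludes the proof.
\end{proof}

The lower bound now follows by counting sign changes.

\begin{theorem}\label{thm:plane}
For the composite and the load of \S\ref{sec:comp} there are $\gamma,c>0$ such
that the following holds for every $\Gamma_D$ and every $\kappa\ge2$. If a
scheme \eqref{eq:scheme} of degree $r$ with $N$ unknowns satisfies
$|J-J_h|<\gamma$ for all $\tau\in(0,1]$, then
\[
N\ge c\,r^{-1}\kappa^{1/6}.
\]
Moreover, no semialgebraic method satisfies $|J-J_h|<\gamma$ for all $\tau$ and
all $\kappa$.
\end{theorem}

\begin{proof}
Take $\gamma$ from Lemma~\ref{lem:odd}. By Lemma~\ref{lem:even}, there is
$K\ge1$ such that $J(1/n,\lambda)\le\gamma$ for all even
$n\le n_0:=\lfloor(\lambda/K)^{1/6}\rfloor$. Hence $J_h-2\gamma$ has
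alternating signs at $\tau=1,\frac12,\dots,\frac1{n_0}$.

The entries of $P$ are fixed rational functions of $\tau$. By Cramer's rule,
$J_h-2\gamma$ is a quotient of two polynomials in $\tau$ of degree $O(rN)$.
Each sign change requires a zero of one of them, so $n_0-1\lesssim rN$. Since
$rN\ge1$, this is the first claim.

For the second claim, note that $J_h-2\gamma$ would change sign infinitely
often on the curve $\lambda=K\tau^{-6}$. A semialgebraic function of one
variable cannot do so.
\end{proof}

\section{A lower bound for arbitrary algorithms}\label{sec:hard}

Theorem~\ref{thm:plane} does not exclude a method that adapts itself to the
material at a cost polynomial in $\log\kappa$. We now construct a body for
which such a method would solve every problem in PSPACE in polynomial time. The
zigzag lines are replaced by lines that follow the steps of a computation.

Let $\Lang\subset\{0,1\}^*$ be a language that is decidable in deterministic
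linear space. For a word $\w$, put $n=|\w|+1$. All constants in this section
may depend on $\Lang$. We use the following encoding, which is proved in
Appendix~\ref{app}. All rectangles in it are closed, have rational vertices,
and are parallel to the axes.

\begin{proposition}\label{prop:machine}
There are finitely many disjoint unit squares in $\R^2$, among them a start
square $[0,1]^2$, a stop square and some accepting squares. There are also
finitely many rectangles $R_i$ and rational affine maps $A_i$ with positive
diagonal linear parts, and an interval $Y\subset[0,1]$, such that the following
statements hold.
\begin{enumerate}
\item Each $R_i$ and each $A_iR_i$ lies in one of the squares. The $R_i$ are
pairwise disjoint and miss the stop square and the accepting squares. The
$A_iR_i$ are pairwise disjoint and miss the start square.
\item For every $\w$ there are pairwise disjoint rectangles $X_0,\dots,X_T$,
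with $T\le2^{O(n)}$ and with sides at least $2^{-O(n)}$. For each $j<T$ there
is $i$ such that $X_j\subset R_i$ and $X_{j+1}=A_iX_j$.
\item $X_0=[\xi,\xi+\eta]\times Y$ lies in the start square. The rational
numbers $\xi,\eta$ have $O(n)$ digits and are computable from $\w$ in
polynomial time.
\item $X_T$ lies in an accepting square if $\w\in\Lang$, and in the stop square
otherwise.
\end{enumerate}
\end{proposition}

\subsection{Construction of the body}
\noindent{\bf The frame.}
Choose an integer $a\ge2$ such that $Q=[-a,a]^2$ contains all the squares in
its interior. Put
\[
\omega=(-a-1,a+1)^2\times(-5,3),\qquad\omega^+=\omega\cap\{x_3>-2\}.
\]
Let $\Omega$ be an open cube with integer vertices that contains
$\overline\omega$. The rigid frame $G$ consists of
$\Omega\setminus\overline\omega$ and of the columns $1<x_3\le3$ over the
accepting squares.

\medskip\noindent{\bf The direction field.}
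We assign directions $b$ to four boxes:
\[
\begin{array}{ll}
K_0=Q\times[0,1], & b=(0,0,1),\\
K_1=[-1,0]\times Y\times[-2,-1],\quad & b=(1,0,1),\\
K_2=[0,1]\times Y\times[-2,-1], & b=(\eta,0,1),\\
K_3=[0,1]\times Y\times[-1,0], & b=(\xi,0,1).
\end{array}
\]
Next we join the top of $K_0$ to its bottom by handles. These are the images of
piecewise linear embeddings $\Phi_i:R_i\times[0,1]\to\omega^+$ with
\[
\Phi_i(y,0)=(y,1),\qquad\Phi_i(y,1)=(A_iy,0).
\]
We require the handles to be pairwise disjoint. Apart from their ends, they
must miss $\overline G$, the four boxes, and the box $1\le x_3\le2$ over the
stop square.

Such embeddings exist. By Proposition~\ref{prop:machine}(1), the ends are
pairwise disjoint and touch no obstacle other than $K_0$. The complement of the
obstacles in $\omega^+$ is connected. We can therefore join the pairs of ends
by disjoint polygonal arcs, and thicken the arcs to tubes that widen to the
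given rectangles. The parametrization can be prescribed at both ends, because
$A_i$ preserves orientation, and an orientation preserving piecewise linear
homeomorphism of a disk is piecewise linearly isotopic to the identity
\cite[Chapter~3]{RS}. After a small perturbation of the vertices, all data are
rational. Triangulate each handle so that $\Phi_i^{-1}$ is affine on every
tetrahedron, and give the tetrahedron the constant direction
$b=\p_s\Phi_i(y,s)$. The handles do not depend on $\w$.

\medskip\noindent{\bf The materials.}
All of $\omega^+\setminus G$ carries the constraints $\e_{11}=\e_{22}=0$. The
cells that have a direction $b$ carry the additional constraint $\ell_b(\e)=0$,
where $\ell_b(\e)=2b_1\e_{13}+2b_2\e_{23}+b_3\e_{33}$. Observe that
\begin{equation}\label{eq:ell}
\ell_b(\e(v))=b\cdot\nabla v_3+\p_3(b_1v_1+b_2v_2).
\end{equation}

The lower part of $\omega$ acts as a lever. Let $Y'$ be the middle third of
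$Y$, and put $\Sigma=[-\frac34,-\frac12]\times Y'$. The cell
$S=\Sigma\times(-4,-3)$ is rigid. The rest of the layer $-5<x_3<-3$ has fibers
in the direction $e_3$. The layer $-3<x_3<-2$ has fibers in the direction
$(\theta,0,1)$, where $0<\theta\le\frac14$. The load is \eqref{eq:load} with
$e=e_1$. The partition and the load are now fixed. Only the four material
parameters $\xi,\eta,\theta,\lambda$ will depend on $\w$.

\medskip\noindent{\bf The tube of a computation.}
Let $Z=[-1,0]\times Y$. The line of the field $b$ that starts at $(y,-2)$,
$y\in Z$, passes through the points
\[
(0,y_2,-2-y_1),\qquad(\eta(1+y_1),y_2,-1),\qquad(\xi+\eta(1+y_1),y_2,0).
\]
Thus the field lines carry $Z\times\{-2\}$ affinely onto $X_0\times\{0\}$. They
continue through $X_0\times[0,1]$, a handle, $X_1\times[0,1]$, and so on. They
end on $X_T\times\{1\}$.

Let $\mathcal{U}$ be the union of these lines, and let $\pi:\mathcal{U}\to Z$
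map each line to its starting point $y$. By Proposition~\ref{prop:machine}(2),
$\mathcal{U}$ is an embedded tube. It is the union of $2^{O(n)}$ convex pieces,
each with a bounded number of faces, on which $b$ is constant and $\pi$ is
affine. The lower bound on the sides of the $X_j$ gives
\begin{equation}\label{eq:pi}
|\nabla\pi|\le2^{O(n)}.
\end{equation}
Also $b\cdot\nabla\pi=0$ and $1\lesssim|b|\lesssim1$.

\subsection{Estimates for the work}

\begin{lemma}\label{lem:reject}
There are $\gamma>0$ and an integer $c_1\ge2$ such that, for
$\theta=2^{-c_1n}$, we have $J\ge3\gamma$ for all $\w\notin\Lang$ and all
$\lambda$.
\end{lemma}

\begin{proof}
Fix a smooth function $\chi$ on $\R^2$ that is supported in the interior of $Z$
and equals $1$ on $[-\frac34,-\frac14]\times Y'$. In $\mathcal{U}$, put
$v=\theta(\chi\circ\pi)e_3$. The tube ends on the stop square. Continue $v$ on
$X_T\times[1,2]$ by $v(y,x_3)=(2-x_3)v(y,1)$. Set $v=0$ in the rest of
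$\omega^+$ and in $G$. Since $\chi\circ\pi$ vanishes near the lateral boundary
of the tube, $v$ is continuous. By \eqref{eq:ell}, it satisfies all constraints
in $\omega^+$. By \eqref{eq:pi}, we have $|\nabla v|\lesssim1$ there if $c_1$
is large enough.

In the two lower layers, put
\[
v=\begin{cases}
\chi\bigl(x_1-\theta(x_3+2),x_2\bigr)\,\bigl(-x_3-2,\ 0,\ \theta(x_3+3)\bigr),
& -3\le x_3\le-2,\\[2pt]
\chi(x_1+\theta,x_2)\,\min(1,x_3+5)\,e_1, & -5\le x_3\le-3 .
\end{cases}
\]
The definitions agree at $x_3=-2$ and at $x_3=-3$, and $v$ vanishes on
$\p\omega$. In the first layer,
$\theta v_1+v_3=\theta\chi(x_1-\theta(x_3+2),x_2)$ is constant along the
fibers. In the second, $v_3=0$, and $v=e_1$ on $S$. So $v$ is a mechanism with
a bounded gradient, and Lemma~\ref{lem:frame}(1) applies.
\end{proof}

\begin{lemma}\label{lem:accept}
If $\w\in\Lang$ and $\theta=2^{-c_1n}$, then $J\le2^{O(n)}\lambda^{-1/2}$.
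\end{lemma}

\begin{proof}
Let $v$ satisfy \eqref{eq:norm}. Integrating $\e_{11}(v)$ and $\e_{22}(v)$ from
the side walls gives $\|v_i\|_{0,\omega^+}\lesssim\delta$ for $i=1,2$. Extend
$v_i$ from the box $\omega^+$ by reflection and a cutoff. The multiplicative
trace inequality then gives, uniformly over all planes $H$,
\begin{equation}\label{eq:trace}
\|v_i\|_{0,H\cap\overline{\omega^+}}\lesssim
\|v_i\|_{0,\omega^+}^{1/2}\|v_i\|_{1,\omega^+}^{1/2}\lesssim\delta^{1/2},
\qquad i=1,2 .
\end{equation}

Let $\Sigma_\theta=\Sigma+(\theta,0)\subset Z$. Let $\Pi$ range over the
intersections of the pieces of $\mathcal{U}$ with $\pi^{-1}(\Sigma_\theta)$.
These are again convex polyhedra with a bounded number of faces. If $\nu$
denotes the outer normal, then \eqref{eq:ell}, \eqref{eq:delta} and
\eqref{eq:trace} give
\[
\int_\Pi b\cdot\nabla v_3=\int_\Pi\ell_b(\e(v))
-\int_{\p\Pi}(b_1v_1+b_2v_2)\nu_3=O(\delta^{1/2}).
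\]

Let $E(y)$ be the endpoint of the field line that starts at $(y,-2)$. Integrate
the derivative of $v_3$ along this line, and then integrate over $y$. A change
of variables on each piece gives
\[
\int_{\Sigma_\theta}\bigl(v_3(E(y))-v_3(y,-2)\bigr)\,dy
=\sum_\Pi\rho_\Pi\int_\Pi b\cdot\nabla v_3,\qquad
\rho_\Pi=\frac{|\nabla\pi_1\times\nabla\pi_2|}{|b|}\le2^{O(n)} .
\]
Since $\w\in\Lang$, the endpoints lie on the foot of a column of $G$. The trace
theorem on $G$ bounds $\int_{\Sigma_\theta}|v_3(E(y))|\,dy$ by
$2^{O(n)}\delta$. We conclude that
\begin{equation}\label{eq:inlet}
\Bigl|\int_{\Sigma_\theta}v_3(y,-2)\,dy\Bigr|\le2^{O(n)}\delta^{1/2}.
\end{equation}

It remains to pass through the lever. Integrating $\e_{33}(v)$ from the floor
$x_3=-5$ shows that $v_3=O(\delta)$ both in $L^2(S)$ and in
$L^2(\Sigma\times\{-3\})$. Integration along the tilted fibers gives
\[
\int_\Sigma(\theta v_1+v_3)(y,-3)\,dy
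=\int_{\Sigma_\theta}(\theta v_1+v_3)(y,-2)\,dy+O(\delta).
\]
Together with \eqref{eq:trace}, \eqref{eq:inlet} and $\theta^{-1}=2^{O(n)}$,
this yields $|\int_\Sigma v_1(y,-3)\,dy|\le2^{O(n)}\delta^{1/2}$.

Finally, $\|v-m\|_{1,S}\lesssim\delta$ for some $m\in\RM$. Since
$\|m_3\|_{0,S}\lesssim\delta$, we have $\p_3m_1=-\p_1m_3=O(\delta)$. Therefore
$\int_Sv_1=\int_\Sigma v_1(y,-3)\,dy+O(\delta)$, and Lemma~\ref{lem:frame}(2)
concludes the proof.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:hard}
Let $\Lang$ be decidable in deterministic linear space. Then there are a
partition of a cube into rational polyhedra, a piecewise affine load, and
constants $\gamma,c>0$ with the following property. From a word $\w$ one can
compute in polynomial time a tensor \eqref{eq:two}, with $\kappa\le2^{cn}$ and
with rational entries of $O(n)$ digits, such that for every $\Gamma_D$
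\[
J(\C)\le\gamma\quad\text{if }\w\in\Lang,\qquad\qquad
J(\C)\ge3\gamma\quad\text{if }\w\notin\Lang .
\]
In particular, there are a fixed partition of a cube and a fixed load for which
computing $J(\C)$ from $\C$, with error less than $\gamma$, is PSPACE-hard.
This holds for the pure displacement, the mixed and the traction free problems.
\end{theorem}

\begin{proof}
Take $\xi$ and $\eta$ from Proposition~\ref{prop:machine}, and take $\theta$
and $\gamma$ from Lemma~\ref{lem:reject}. Let $\lambda=2^{c_2n}$, where the
integer $c_2$ is so large that the bound of Lemma~\ref{lem:accept} is at most
$\gamma$. The entries of $\C$ are fixed rational functions of these four
numbers, with rational coefficients. This proves the first statement. For the
second, let $\Lang$ be the language of true quantified Boolean formulas. It is
decidable in linear space and is PSPACE-complete \cite{SM}.
\end{proof}

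\begin{remark}
An algorithm that computes $J$ with error less than $\gamma$, in time
$\kappa^{o(1)}$ times a polynomial in the number of digits, would decide
$\Lang$ in time $2^{o(n)}$. So no such algorithm exists for all composites,
unless every linear space language is decidable in subexponential time. The
time bounds in this section are conditional, whereas Theorems~\ref{thm:hom}
and~\ref{thm:plane} are not. We do not know whether Theorem~\ref{thm:hard} has
a planar analogue, and we do not claim that the exponent $1/6$ in
Theorem~\ref{thm:plane} is the largest possible.
\end{remark}

\appendix
\section{Auxiliary results}\label{app}

We prove Proposition~\ref{prop:machine}. The first step is the tree traversal
of \cite{LMT}, and the second is the encoding of \cite{Moore}. We include the
details because we need the disjointness properties.

\subsection{A reversible machine}
The language $\Lang$ is decided by a deterministic one-tape machine that works
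between two end markers placed around $\w$. The machine halts in an accepting
or a rejecting state. We may assume that no instruction changes the markers or
a track of the tape that holds $\w$. We may also assume that, in its initial
state $q_0$, the machine first checks that the head is on the left marker and
that the work track is blank. If the check fails, it halts without accepting or
rejecting.

Write a configuration as $(q,U\#\#,W\#\#)$. Here $U$ is the tape to the left of
the head, read backwards, $W$ is the rest of the tape, and $\#$ is a new
letter. The instructions become rules $r_1,\dots,r_m$ that change the state and
replace prefixes of the two words:
\[
(q,U,sW)\mapsto(q',s'U,W)\qquad\text{or}\qquad
(q,s''U,sW)\mapsto(q',U,s''s'W).
\]
The prefixes have length at most two and do not contain $\#$. Each rule is
injective, and different rules have disjoint domains.

Join every configuration to its successor, and consider the connected component
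of the initial configuration $\sigma_0$. The rules preserve the length of the
tape, so the component has at most $2^{O(n)}$ vertices. It contains a halting
configuration, and each vertex has at most one successor. Hence it is a tree
with exactly one halting configuration. By our assumptions, $\sigma_0$ is its
only vertex with state $q_0$.

Add to the state an index $j$ modulo $m+1$. Let $\iota$ exchange $(\sigma,0)$
and $(r_j\sigma,j)$ whenever $r_j$ applies to $\sigma$, and let it fix all
other pairs. Let $\Psi$ be $\iota$ followed by $j\mapsto j+1$. The same
definition gives a bijection on configurations with infinite words. It is
described by finitely many prefix replacements, and the state and the first two
letters of each word determine which one applies. These replacements have
pairwise disjoint domains and pairwise disjoint ranges.

On the pairs $(\sigma,j)$ with $\sigma$ in our tree, $\Psi$ is a single cycle.
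Indeed, the map $j\mapsto j+1$ has one cycle for each vertex, and the
transposition belonging to each edge merges two different cycles. Thus the
orbit of $(\sigma_0,0)$ visits every vertex before it returns.

Now delete the replacements that leave an accepting state. Redirect those that
enter the state $(q_0,0)$ to a new state, called stop. The domains and the
ranges remain pairwise disjoint. The orbit of $(\sigma_0,0)$ consists of at
most $2^{O(n)}$ distinct configurations. It ends in an accepting state if
$\w\in\Lang$, and in the stop state otherwise.

\subsection{Encoding by rectangles}
Number the letters $1,\dots,k$, and put $\varphi_s(x)=(2s-1+x)/(2k+1)$. To a
word $W=s_1\cdots s_l$ assign the interval
$I(W)=\varphi_{s_1}\circ\dots\circ\varphi_{s_l}([0,1])$, of length
$(2k+1)^{-l}$. Two such intervals are disjoint unless one word is a prefix of
the other.

Assign disjoint unit squares to the states, with $[0,1]^2$ assigned to
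$(q_0,0)$. Represent a state with left word $U$ and right word $W$ by the copy
of $I(W)\times I(U)$ in the square of that state. A prefix replacement then
becomes an affine map $A_i$, with positive diagonal linear part, from the
rectangle $R_i$ of its old prefixes onto the rectangle of its new prefixes.
This gives (1).

Let $X_j$ be the rectangles of the configurations in the orbit. Their words
have length $O(n)$, end in $\#\#$, and contain no other $\#$. Distinct
configurations therefore have disjoint rectangles. This gives (2) and (4).
Finally, (3) holds with $Y=I(\#\#)$ and $[\xi,\xi+\eta]=I(W\#\#)$, where $W$ is
the initial tape. \qed

\end{document}
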